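# Piecewise linear bounding of nonconvex functions of many variables and the price of linearizing term by term

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of univariate nonlinear terms is usually linearized one term at a time. We ask how many convex pieces are needed when the sum, or any $C^2$ function of $d$ variables on a polytope, is bounded as a whole by a possibly discontinuous piecewise linear function. The main tool is a new isodiametric inequality for indefinite quadratic forms.

As the tolerance tends to zero, we determine the minimum number of pieces within a factor $O(d^{5/2}\log^2 d)$, and exactly to first order when $d=2$. The function must be *unruled*: almost no point with nonsingular Hessian may lie on a segment along which the function is affine. This condition is generic and cannot be dropped.

For an unruled sum of $I$ terms and an absolute tolerance tending to zero, joint bounding lowers the binary logarithm of the number of pieces by $\frac12\log_2(\pi e/2)\approx1.047$ per term, up to $O(\log I/I)$, whatever the signs of the curvatures. For separable quadratics in which every term needs many pieces, the estimate is uniform in $I$ and also gives the least number of integer variables in a mixed integer convex relaxation of the graph. With a relative tolerance, the saving per term can be arbitrarily large.

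**Keywords:** Piecewise linear bounding, Nonlinear programming, Mixed integer formulations, Isodiametric inequality

**MSC:** 90C26, 90C11, 41A44, 52A40

## 1 Introduction

In the energy management of a hybrid electric vehicle, the fuel consumed during a mission is a sum of conversion costs, one for each instant. This problem, like many scheduling and allocation problems, has the form

$$\text{(P)}\qquad \min\ F(x)=\sum_{i=1}^I f_i(x_i)\quad\text{s.t.}\quad x\in X\subset\mathbb D, \tag{1}$$

where $\mathbb D$ is a box and the $f_i$ need be neither convex nor concave. Ngueveu (2019) replaces each $f_i$ by a non necessarily continuous (nnc) piecewise linear (pwl) bound. She shows that a greedy procedure gives the least number $n_i$ of segments for a given absolute or relative tolerance. The aim is to keep the resulting mixed integer linear program small.

That procedure is optimal for each term, but the tolerance that matters is the one on $F$. As a bound on $F$, the construction has $\prod_i n_i$ box-shaped pieces, and selecting one of them takes $\sum_i\log_2 n_i$ bits. How much better could one do with pieces of arbitrary convex shape?

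If all terms are convex, or all concave, a piece is confined to a small ellipsoid and classical covering theory applies. If both signs occur, convex and concave errors cancel. The region on which one affine function is accurate can then be very large, and pieces can be arbitrarily elongated.

We show that this cancellation does not increase the volume of a piece. Among quadratic forms with the same absolute determinant, definite forms allow the largest pieces (Theorem 3.5). For an unruled $C^2$ function $F$ of $d$ variables, separable or not, it follows that the least number of pieces for an absolute tolerance $\delta\to0$ is

$$\frac{1}{\omega_d\,\delta^{d/2}}\int_{\mathbb D}\Big|\det\tfrac12\nabla^2F\Big|^{1/2} \tag{2}$$

up to a factor polynomial in $d$ (Theorem 4.4). Here $\omega_d$ is the volume of the unit ball. A polynomial factor is small enough to identify the saving per term in (1) exactly as $I\to\infty$.

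## 2 State of the art

For one variable, Frenzen et al. (2010) give the asymptotic number of segments. Ngueveu (2019) and Codsi et al. (2025) compute optimal nnc bounds. For several variables, Rebennack and Kallrath (2015) compare direct triangulation with reduction to univariate functions, and Duguet and Ngueveu (2022) propose heuristics with polygonal pieces. Duguet et al. (2026) derive lower bounds from hypergraph coloring and compute them on bivariate instances.

For smooth *convex* surfaces, formulas of type (2) go back to Fejes Tóth (1953). They were proved in all dimensions by Schneider (1981) and Gruber (1993), and extended to vanishing curvature by Böröczky (2000). With the covering estimate of Rogers (1957), that theory already accounts for the convex case of our piece counts. Our upper bounds use the same covering construction. The constant $\frac12\log_2(\pi e/2)$ is the worst-case analogue of the loss $\frac12\log_2(\pi e/6)$ of scalar quantization (Gish and Pierce, 1968).

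For *saddles*, the sharp results we know concern two variables. Triangles for the product $xy$ are studied by Pottmann et al. (2000), Atariah et al. (2018), Bärmann et al. (2023) and Burlacu et al. (2026). Ploussard et al. (2026) use squares turned by 45 degrees. Clarkson (2006) treats triangulations in any dimension, without sharp constants. Sharp asymptotic lower bounds for finite elements, as in Mirebeau (2010), restrict the diameters of the elements. We know of no earlier bound for indefinite Hessians that is tight within a subexponential factor in the dimension.

Two further ideas are borrowed. Fiber symmetrization comes from McMullen (1999); see Bianchi et al. (2017), and Meyer and Pajor (1990) for a related argument. The parity argument for integer variables is due to Lubin et al. (2022).

The contributions of this paper are the following: (1) we bound the volume of a piece for every nonsingular quadratic form, sharply when the numbers of positive and negative eigenvalues are equal; (2) we establish (2) within a polynomial factor for unruled $C^2$ functions, with no restriction on the convex pieces; (3) we obtain the exact asymptotic constant for unruled bivariate functions; (4) we determine the asymptotic price of term-by-term bounding for unruled sums, with absolute tolerance and, for identical terms, with relative tolerance; (5) for separable quadratics we extend the result to general integer variables; (6) we show that the lower bound can fail for ruled sums.

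## 3 The largest piece for a quadratic form

Write $\operatorname{osc}_A\Phi=\sup_A\Phi-\inf_A\Phi$. Let $q(z)=z^{\mathsf T}Mz$, where $M$ is a nonsingular symmetric $d\times d$ matrix. Its signature $(p,p')$ counts its positive and negative eigenvalues.

**Definition 3.1** *A nonempty compact set $A\subset\mathbb R^d$ is*

- *$\Delta$-flat if it is convex and $\operatorname{osc}_A(q-\ell)\le\Delta$ for some affine function $\ell$;*
- *$\Delta$-narrow if the oscillation of $q$ on $\frac12(A-A)$ is at most $\Delta$.*

Flat sets are the possible pieces of a pwl bound. Narrow sets, which need not be convex, will serve to count integer variables.

We use the Brunn–Minkowski inequality in the following form (Hadwiger and Ohmann, 1956; Gardner, 2002). A compact set $C\subset\mathbb R^m$ satisfies $\operatorname{vol}\frac12(C-C)\ge\operatorname{vol}C$. If equality holds and $\operatorname{vol}C>0$, then $C$ is a convex body with a center of symmetry.

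**Definition 3.2** *(symmetral): Split $\mathbb R^d$ into orthogonal subspaces $U$ and $V$, and write points as $(u,v)$. The symmetral of a compact set $A$ along $U$ is*

$$S_UA=\Big\{\big(\tfrac12(u-u'),v\big):\ (u,v)\in A,\ (u',v)\in A\Big\}.$$

**Proposition 3.3**

*(a) $S_UA$ is compact, is convex if $A$ is, and has volume at least $\operatorname{vol}A$. It lies in every ball centered at the origin that contains $A$.*

*(b) If $\Phi(u,v)=\alpha(v)+b(v)\cdot u$ on $A$ and $\operatorname{osc}_A\Phi\le\Delta$, then $|b(v)\cdot u|\le\Delta/2$ on $S_UA$.*

**Proof** The triples $(u,u',v)$ in the definition form a compact set, which is convex if $A$ is. The set $S_UA$ is a linear image of it. The volume inequality is Brunn–Minkowski applied to each fiber $A_v=\{u:(u,v)\in A\}$. The point $(\frac12(u-u'),v)$ is the midpoint of $(u,v)$ and $(-u',v)$, which gives the statement on balls. Finally, $b(v)\cdot\frac12(u-u')=\frac12(\Phi(u,v)-\Phi(u',v))$. ∎

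A form of signature $(m,m)$ is affine in the directions of many $m$-dimensional subspaces. The next proof symmetrizes along all of them.

**Theorem 3.4** *Let $q$ have signature $(m,m)$. If $A$ is $\Delta$-flat, or if $m\ge2$ and $A$ is $\Delta$-narrow, then*

$$|\det M|^{1/2}\operatorname{vol}A\le\omega_m^2\,(\Delta/2)^m. \tag{3}$$

*The bound is attained in both cases.*

**Proof** The statement is invariant under linear changes of variables, so let $q(x,y)=|x|^2-|y|^2$ with $x,y\in\mathbb R^m$. The product of two balls of radius $\sqrt{\Delta/2}$ is flat and narrow, and attains (3).

*Step 1: two stable classes.* For an orthogonal $m\times m$ matrix $O$, set

$$U_O=\{(\xi,-O\xi):\xi\in\mathbb R^m\},\qquad V_O=\{(\xi,O\xi):\xi\in\mathbb R^m\}.$$

These subspaces are orthogonal complements and $q$ vanishes on both. Thus $q$ is bilinear in the corresponding coordinates $(u,v)$. Let $S_O$ be symmetrization along $U_O$. The reflection $(u,v)\mapsto(-u,v)$ is $J_O(x,y)=(O^{\mathsf T}y,Ox)$.

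Let $\mathcal K$ be the class of compact convex sets on which $|q|\le\Delta/2$. Let $\mathcal A$ be the class of compact sets $A$ with $|q|\le\Delta/2$ on $\frac12(A-A)$.

A flat set can be translated so that $\ell$ becomes constant. By Proposition 3.3(b), its symmetral then belongs to $\mathcal K$. For the same reason, every $S_O$ maps $\mathcal K$ into itself.

Now let $A$ be narrow. Take two points $z=(\frac12(u_1-u_2),v)$ and $z'=(\frac12(u_1'-u_2'),v')$ of $S_OA$, with $z_k=(u_k,v)\in A$ and $z'_k=(u'_k,v')\in A$. Bilinearity gives

$$q\Big(\frac{z-z'}2\Big)=\frac12\Big[q\Big(\frac{z_1-z_1'}2\Big)-q\Big(\frac{z_2-z_2'}2\Big)\Big].$$

Hence $S_OA\in\mathcal A$, and every $S_O$ maps $\mathcal A$ into itself. It suffices to prove (3) for the members of either class that lie in a fixed, arbitrary closed ball centered at the origin.

*Step 2: an extremal set.* The nonempty such members form a compact family in the Hausdorff metric. Volume is upper semicontinuous, so it attains a maximum, which we may assume positive.

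If maximizers $A_k$ converge to $A$, then $A$ is a maximizer and $\operatorname{vol}(A_k\setminus A)\to0$. The volumes being equal, the symmetric differences tend to zero in measure. We can therefore choose a maximizer $A$ that minimizes $\int_A|z|^2\,dz$.

Fix $O$. The set $S_OA$ is also a maximizer, so Brunn–Minkowski is an equality on almost every fiber. Almost every fiber $A_v$ of positive volume is thus a convex body with a center $c(v)$, and $(S_OA)_v=A_v-c(v)$. Consequently

$$\int_A|z|^2\,dz=\int_{S_OA}|z|^2\,dz+\int|c(v)|^2\operatorname{vol}(A_v)\,dv .$$

By minimality the last integral is zero, so $J_OA=A$ up to a null set.

Let $A^\circ\subset A$ be the support of Lebesgue measure restricted to $A$. It has the same volume as $A$ and is exactly invariant under every $J_O$. In the class $\mathcal K$ we have $A^\circ=A$.

*Step 3: the case $m\ge2$.* The set $A^\circ$ is invariant under $H_O=J_OJ_{\mathrm{Id}}$, which sends $(x,y)$ to $(O^{-1}x,Oy)$. It is therefore invariant under

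$$H_{O_1}H_{O_2}H_{(O_1O_2)^{-1}}:\ (x,y)\mapsto(O_1^{-1}O_2^{-1}O_1O_2\,x,\ y).$$

Commutators of orthogonal matrices generate $SO(m)$, which is transitive on spheres. Hence $(x,y)\in A^\circ$ implies $(-x,y)\in A^\circ$. Using $J_{\mathrm{Id}}$, it also implies $(x,-y)\in A^\circ$.

Thus $(x,0)$ and $(0,y)$ are both midpoints and half-differences of points of $A^\circ$. In either class we obtain $|x|^2\le\Delta/2$ and $|y|^2\le\Delta/2$, which proves (3).

*Step 4: the case $m=1$, class $\mathcal K$.* Put $u=x-y$ and $v=x+y$, so that $q=uv$. The body $A$ is invariant under sign changes of $u$ and of $v$, and it misses the open convex set $\{u>0,\ uv>\Delta/2\}$. A separating line has the form $au+bv=1$ with $a,b>0$ and $2\sqrt{ab\Delta/2}\ge1$. So $A\subset\{a|u|+b|v|\le1\}$, whose area in the $(x,y)$-plane is $1/(ab)\le2\Delta$. ∎

Set $\kappa_0=1$ and $\kappa_k=\omega_k\big(k/(2\pi e)\big)^{k/2}$. Stirling's formula gives

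$$e^{-1/6}\le\kappa_k\sqrt{\pi k}\le1\qquad(k\ge1). \tag{4}$$

**Theorem 3.5** *Let $q$ be nonsingular, of any signature $(p,p')$. Every $\Delta$-flat or $\Delta$-narrow set satisfies*

$$|\det M|^{1/2}\operatorname{vol}A\le\omega_d\,\Delta^{d/2}. \tag{5}$$

*For every signature, some set that is both flat and narrow comes within a factor $2\sqrt d$ of this bound.*

**Proof** The case $d=1$ is immediate. For $d\ge2$, the form $q(z)-q(z')$ on $\mathbb R^{2d}$ has signature $(d,d)$, and $A\times A$ is $2\Delta$-flat or $2\Delta$-narrow for it. Theorem 3.4 gives $|\det M|(\operatorname{vol}A)^2\le\omega_d^2\Delta^d$.

For the last claim take $q=|x|^2-|y|^2$ on $\mathbb R^p\times\mathbb R^{p'}$, and the product of balls

$$B^p\big(\sqrt{p\Delta/d}\big)\times B^{p'}\big(\sqrt{p'\Delta/d}\big),\qquad\text{of volume }\ \frac{\kappa_p\kappa_{p'}}{\kappa_d}\,\omega_d\Delta^{d/2}. \tag{6}$$

It is flat and narrow, and $\kappa_d/(\kappa_p\kappa_{p'})\le2\sqrt d$ by (4). ∎

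For definite $q$ and narrow $A$, inequality (5) is the classical isodiametric inequality.

## 4 From quadratic forms to pwl bounding of $C^2$ functions

Let $\mathbb D\subset\mathbb R^d$ be a full-dimensional convex polytope. Let $F$ be $C^2$ on a neighborhood of $\mathbb D$, and let $\tau$ be positive and continuous on $\mathbb D$.

**Definition 4.1** *($\delta\tau$-underestimator): An nnc pwl $\delta\tau$-underestimator of $F$ consists of finitely many convex polytopes $P$ that have disjoint interiors and union $\mathbb D$, each with an affine function $\ell$ such that $F-\delta\tau\le\ell\le F$ on $P$. The least possible number of pieces is $N(\delta)$.*

A constant $\tau$ gives an absolute tolerance, and $\tau=F>0$ gives a relative one. Overestimators are obtained by replacing $F$ with $-F$. Our lower bounds remain valid if pieces may overlap.

**Definition 4.2** *(unruled function): Let $R$ be the union of all nondegenerate segments of $\mathbb D$ along which $F$ is affine. The function $F$ is unruled if $\det\nabla^2F=0$ almost everywhere on $R$.*

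The set $R$ is a countable union of closed sets, and contains no point at which the Hessian is definite. Convex functions, concave functions and functions of one variable are therefore unruled. Further examples are given in Section 6.

Theorem 3.5 cannot be transferred to $F$ by Taylor's formula alone, because on a long thin piece the remainder may be far larger than the tolerance. The next result assumes only that the Hessian varies little.

**Proposition 4.3** *Let $Q$ be a diagonal $d\times d$ matrix with entries $\pm1$. Set $v_Q=\omega_m^22^{-m}$ if $Q$ has signature $(m,m)$, and $v_Q=\omega_d$ otherwise. For every $\eta>0$ there is $\gamma>0$ with the following property. If $\Phi$ is $C^2$ on a convex body $K$ and $\|\frac12\nabla^2\Phi-Q\|\le\gamma$ on $K$, then*

$$\operatorname{vol}K\le(1+\eta)\,v_Q\,(\operatorname{osc}_K\Phi)^{d/2}.$$

**Proof** The general case follows from the balanced one, applied to $\Phi(z)-\Phi(z')$ on $K\times K$. So let $Q$ have signature $(m,m)$, with $d=2m$.

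Suppose the claim is false. After rescaling and then shrinking the bodies, there is a sequence of pairs $(K,\Phi)$ with

$$0\le\Phi\le1,\qquad \operatorname{vol}K=(1+\eta)v_Q,\qquad \sup_K\|\tfrac12\nabla^2\Phi-Q\|\to0.$$

We omit the sequence index and pass to subsequences freely.

*Step 1: a limit.* Use orthonormal coordinates centered at the John ellipsoid of $K$ and aligned with its semi-axes $\sigma_1\ge\dots\ge\sigma_d$. In these coordinates $\frac12\nabla^2\Phi$ tends uniformly to a constant matrix $\bar Q$ of signature $(m,m)$, with $|\det\bar Q|=1$.

Put $T=\operatorname{diag}(\sigma_j)$. The bodies $T^{-1}K$ lie between the centered balls of radii $1$ and $d$. We may assume that:

- they converge to a convex body $K'$, and $\det T$ has a finite positive limit;
- the functions $\Phi\circ T$, extended by zero, converge weak-$*$ in $L^\infty$ to a function $\Psi$ with $0\le\Psi\le1$;
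- all ratios $\sigma_j/\sigma_k$ converge in $[0,\infty]$, and $\sigma_j\sigma_k\to\lambda_{jk}\in[0,\infty]$.

We have $\frac12\partial_j\partial_k(\Phi\circ T)=\sigma_j\sigma_k(\bar Q_{jk}+o(1))$ uniformly. The integral of the left side against a fixed smooth bump in the unit ball is bounded, by integration by parts. Hence $\lambda_{jk}=\infty$ forces $\bar Q_{jk}=0$.

It follows that $M=\lim T\bar QT$ exists. It is nonsingular, has signature $(m,m)$, and satisfies

$$|\det M|^{1/2}\operatorname{vol}K'=(1+\eta)v_Q. \tag{7}$$

Moreover $M_{jk}=0$ unless $0<\lambda_{jk}<\infty$. In the sense of distributions on the interior of $K'$,

$$\tfrac12\partial_j\partial_k\Psi=M_{jk}\quad\text{whenever }\lambda_{jk}<\infty. \tag{8}$$

*Step 2: the limit is triangular.* If $\lambda_{jk}=\infty$, the upper left $j\times k$ block of $M$ vanishes, so $j+k\le d$ because $M$ is nonsingular. Thus every $\lambda_{j,d+1-j}$ is finite. The product of these numbers is $\lim(\det T)^2>0$, so they are also positive.

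Group the indices into consecutive blocks $E_1,\dots,E_L$, placing $j$ and $k$ together when $\sigma_j/\sigma_k$ has a finite positive limit. Since $\sigma_{d+1-j}$ is of order $1/\sigma_j$, the map $j\mapsto d+1-j$ exchanges $E_a$ and $E_{L+1-a}$. For $j\in E_a$ and $k\in E_b$, the limit $\lambda_{jk}$ is infinite if $a+b<L+1$, finite and positive if $a+b=L+1$, and zero otherwise.

So $M$ is block antidiagonal. Each pair of distinct opposite blocks contributes equally many positive and negative eigenvalues. The middle block, if there is one, must then do so too. A linear change of coordinates within each block therefore turns $z^{\mathsf T}Mz$ into $\sum_{j=1}^m t_jw_j$, where $t_j=z_j$ and $w_j=z_{d+1-j}$.

This change preserves (7). It also preserves (8), whose range is a union of products of blocks. That range contains all pairs with $j+k\ge d+1$, so

$$\partial_{w_j}\partial_{w_k}\Psi=0\ \ (\text{all }j,k),\qquad \partial_{w_j}\partial_{t_j}\Psi=1,\qquad \partial_{w_j}\partial_{t_k}\Psi=0\ \ (k>j).$$

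Choose a convex body $K''$ in the interior of $K'$ with $|\det M|^{1/2}\operatorname{vol}K''>v_Q$. After mollification, $\Psi$ is smooth near $K''$, has values in $[0,1]$, and satisfies the same equations. Sections of a convex set are connected, so on $K''$

$$\Psi=\alpha(t)+\sum_{j=1}^m w_j\big(t_j+b_j(t_1,\dots,t_{j-1})\big)$$

for some functions $\alpha$ and $b_j$.

*Step 3: removing the extra terms.* For $0\le k\le m$ set

$$\Psi_k=\sum_{j=1}^m t_jw_j+\sum_{j\le k}w_j\,b_j(t_1,\dots,t_{j-1}).$$

Symmetrize $K''$ along $(w_1,\dots,w_m)$. By Proposition 3.3(b), $|\Psi_m|\le\frac12$ on the new body.

Then, for $k=m,\dots,1$ in turn, symmetrize along $(w_1,\dots,w_{k-1},t_k,\dots,t_m)$. The function $\Psi_k$ is affine in these variables, with linear part $\Psi_{k-1}$. Hence $|\Psi_{k-1}|\le\frac12$ after this step. The projection of the body on $(t_1,\dots,t_{k-1})$ has not changed, so the remaining $b_j$ are still defined.

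We end with a convex body of volume at least $\operatorname{vol}K''$ on which $|z^{\mathsf T}Mz|\le\frac12$. This contradicts Theorem 3.4. ∎

For each $k\ge1$ fix a periodic covering of $\mathbb R^k$ by equal balls, with density $\vartheta_k$. We can take $\vartheta_1=1$, $\vartheta_2=2\pi/\sqrt{27}$ and $\vartheta_k=O(k\log k)$ (Rogers, 1957). Put $\vartheta_0=1$ and

$$\theta_{p,p'}=\vartheta_p\vartheta_{p'}\frac{\kappa_{p+p'}}{\kappa_p\kappa_{p'}},\qquad \Theta_d=\max_{p+p'=d}\theta_{p,p'},\qquad \rho=\frac{|\det\frac12\nabla^2F|^{1/2}}{\tau^{d/2}}.$$

Then $\Theta_1=1$ and $\Theta_d=O(d^{5/2}\log^2d)$.

**Theorem 4.4** *For every $C^2$ function $F$ and every positive continuous $\tau$,*

$$\frac1{\omega_d}\int_{\mathbb D\setminus R}\rho\ \le\ \liminf_{\delta\to0}\delta^{d/2}N(\delta)\ \le\ \limsup_{\delta\to0}\delta^{d/2}N(\delta)\ \le\ \frac{\Theta_d}{\omega_d}\int_{\mathbb D}\rho. \tag{9}$$

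*If $F$ is unruled, the two integrals are equal.*

**Proof** *Lower bound.* Let $E$ be a compact subset of $\mathbb D\setminus R$ on which $\nabla^2F$ is nonsingular. We claim that the pieces meeting $E$ have diameters tending uniformly to zero with $\delta$.

Otherwise, along a sequence $\delta\to0$, there are segments of a fixed length that start in $E$ and lie in a piece. On such a segment $F$ is within $\delta\max\tau$ of its linear interpolant. A limit segment would put a point of $E$ in $R$, which is impossible.

Let $P$ be a piece containing $z_0\in E$. A linear change of variables turns $\frac12\nabla^2F(z_0)$ into a diagonal matrix with entries $\pm1$. These changes can be chosen uniformly bounded on $E$. For small $\delta$, Proposition 4.3 thus applies to $F-\ell$ on every such $P$. Since $v_Q\le\omega_d$ by Theorem 3.5,

$$\big|\det\tfrac12\nabla^2F(z_0)\big|^{1/2}\operatorname{vol}P\le(1+\eta)\,\omega_d\,\big(\delta\max_P\tau\big)^{d/2}.$$

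By uniform continuity, $\int_{P\cap E}\rho\le(1+2\eta)\omega_d\delta^{d/2}$ for small $\delta$. Sum over the pieces, let $\eta\to0$, and take the supremum over $E$.

*Upper bound.* Fix $\eta>0$. Divide $\mathbb D$ into convex polytopes $C$ of diameter at most $\eta$, on each of which $\|\frac12\nabla^2F-H_C\|\le\eta^2$. Here $H_C$ is the value of $\frac12\nabla^2F$ at some point of $C$.

Let $h_j$ be the eigenvalues of $H_C$. Use its eigenvectors as axes, and multiply the $j$th coordinate by $(|h_j|+\eta)^{1/2}$. Call $x\in\mathbb R^p$ the coordinates with $h_j\ge0$, and $y\in\mathbb R^{p'}$ the others. On $C$, the function $F$ is now the sum of a quadratic form lying between $-|y|^2$ and $|x|^2$, and of a remainder whose half-Hessian has norm at most $\eta$.

Set $\Delta=\delta\min_C\tau/(1+8\eta)$. Scale the coverings of $\mathbb R^p$ and $\mathbb R^{p'}$ to the radii in (6). The products of their Voronoi cells, intersected with $C$, partition $C$ into convex polytopes. Each lies in a translate of (6).

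On such a polytope, the quadratic part minus its tangent at the center of the translate has oscillation at most $\Delta$. The polytope has diameter at most $2\sqrt\Delta$, so the remainder is within $4\eta\Delta$ of an affine function. The polytope is therefore a valid piece. As $\delta\to0$, the number of pieces in $C$ is at most

$$(1+o(1))\,\frac{\theta_{p,p'}}{\omega_d\Delta^{d/2}}\,\operatorname{vol}(C)\prod_j(|h_j|+\eta)^{1/2}, \tag{10}$$

where $\operatorname{vol}(C)$ is measured in the original coordinates. Sum over $C$ and let $\eta\to0$. ∎

For $d=1$, the theorem recovers the known univariate formula. For $d=2$ the gap can also be closed.

**Theorem 4.5** *If $d=2$ and $F$ is $C^2$ and unruled, then*

$$\lim_{\delta\to0}\delta N(\delta)=\frac{2}{\sqrt{27}}\int_{\{\det\nabla^2F>0\}}\rho\ +\ \frac12\int_{\{\det\nabla^2F<0\}}\rho .$$

**Proof** The upper bound follows from (10), because $\theta_{2,0}/\omega_2=\theta_{0,2}/\omega_2=2/\sqrt{27}$ and $\theta_{1,1}/\omega_2=1/2$.

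For the lower bound, choose a compact set $E_-\subset\{\det\nabla^2F<0\}\setminus R$ and finitely many disjoint closed squares in $\{\det\nabla^2F>0\}$ that capture all but $\eta$ of the two integrals. Take each square $C$ so small that on it $\tau$ varies by a factor at most $1+\eta$ and, for one choice of sign,

$$(1-\eta)H\preceq\pm\tfrac12\nabla^2F\preceq(1+\eta)H$$

with $H$ constant and positive definite. By the diameter claim above, for small $\delta$ no piece meets two of the chosen sets.

On $E_-$, repeat the proof of (9) with the constant $v_Q=2$ in place of $\omega_2$.

On a square $C$, let $z^*$ minimize $\pm(F-\ell)$ over $P\cap C$. By strong convexity, $P\cap C$ lies in the ellipse

$$(z-z^*)^{\mathsf T}H(z-z^*)\le\delta\max_C\tau/(1-\eta).$$

Kershner (1939) proved that covering a fixed polygon of area $a$ by discs of radius $r\to0$ requires $(1+o(1))\,2a/(\sqrt{27}\,r^2)$ discs. Apply this in the metric of $H$, add the counts, and let $\eta\to0$. ∎

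## 5 The price of term-by-term pwl $\delta$-bounding

Return to the sum (1), with $I\ge2$ terms that are $C^2$ and not affine. Let $n_i$ be the least number of segments of a $\delta$-underestimator of $f_i$. The sum of these bounds has tolerance $I\delta$. Let $N$ be the least number of pieces of any underestimator of $F$ with that tolerance. The *gain per term* is

$$G=\frac1I\log_2\frac{\prod_in_i}{N}.$$

Set

$$\beta=\tfrac12\log_2\frac{\pi e}2=1.047\ldots,\qquad c_I=\frac{2^I}{\omega_II^{I/2}}=\frac{2^{-\beta I}}{\kappa_I}.$$

### 5.1 Number of pieces

**Corollary 5.1** *As $\delta\to0$, every limit point of $G$ is at least $\beta-O(\log I/I)$, with an absolute implied constant. Moreover, every limit point is*

*(a) at most $\beta$ if $F$ is unruled;*

*(b) at most $\beta+1$ if all terms are the same function $f$ on the same interval, whether or not $F$ is unruled.*

**Proof** Theorem 4.4 with $d=1$ gives $n_i\sim(2\sqrt\delta)^{-1}\int|f_i''/2|^{1/2}$. For $F$, with $\tau=I$, the density $\rho$ is a product, so

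$$\omega_I^{-1}\delta^{-I/2}\int_{\mathbb D}\rho\ \sim\ c_I\prod_i n_i .$$

The lower estimate and (a) now follow from (9) and (4).

For (b), the sets $\{f''>0\}^I$ and $\{f''<0\}^I$ avoid $R$. One of them carries at least a fraction $2^{-I}$ of $\int_{\mathbb D}\rho$. ∎

Theorem 4.5 is more precise for two terms. If both are convex, then $N/(n_1n_2)\to4/\sqrt{27}$. If one is convex, the other is concave and their sum is unruled, then $N/(n_1n_2)\to1$. In that case term-by-term bounding is asymptotically optimal among all nnc pwl bounds.

### 5.2 Number of integer variables

A formulation need not come from a list of pieces. It may use auxiliary variables, nonlinear convex constraints and unbounded integer variables.

**Definition 5.2** *A mixed integer convex relaxation of the graph of $F$, with $k$ integer variables, is a set*

$$Y=\{(x,t)\in\mathbb D\times\mathbb R:\ (x,t,w,\zeta)\in C\ \text{ for some }w\in\mathbb R^{k'},\ \zeta\in\mathbb Z^k\}$$

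*that contains the graph of $F$, where $C$ is convex and $k'$ is arbitrary. Its width is the oscillation of $t-F(x)$ on $Y$.*

**Theorem 5.3** *Let $F=\sum_ia_ix_i^2$, with nonzero $a_i$ of any signs, on a box with side lengths $L_i$. For any $\delta>0$ put $\nu_i=L_i\sqrt{|a_i|/(4\delta)}$, so that $n_i=\lceil\nu_i\rceil$, and put $\nu=\min_i\nu_i$. Let $k$ be the least number of integer variables in a relaxation of width at most $I\delta$. Then*

$$c_I\prod_i\nu_i\ \le\ N\ \le\ \Theta_I\,e^{2I\nu^{-2/3}}\,c_I\prod_i\nu_i. \tag{11}$$

*The same bounds hold for $2^k$, with the upper one doubled. In particular, both $\frac1I\log_2N$ and $k/I$ equal*

$$\frac1I\sum_i\log_2\nu_i-\beta+O\Big(\frac{\log I}{I}+\nu^{-2/3}\Big),$$

*with an absolute implied constant.*

**Proof** Rescale so that $\delta=1$ and $F=q=|x|^2-|y|^2$, of signature $(p,p')$. The box now has sides $2\nu_i$.

*Lower bounds.* Each piece is $I$-flat, so (5) gives the lower bound on $N$.

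Given a relaxation, choose an integer vector $\zeta$ for each point of the graph, and classify the points of $\mathbb D$ by $\zeta$ modulo $2$. If $z$ and $z'$ are in the same class, the midpoint of their graph points belongs to $Y$. At that midpoint, $t-F=q(\frac12(z-z'))$. The closure of each class is therefore $I$-narrow. At most $2^k$ such closures cover $\mathbb D$, and (5) applies again.

*Upper bounds.* Let $\mathbb D_x\subset\mathbb R^p$ be the $x$-factor of the box, and let $\mathbb D_x^+$ be its neighborhood of radius $\sqrt p$. With $s=\nu^{-2/3}$,

$$\operatorname{vol}\mathbb D_x^+\le e^{sp}\int e^{-s\operatorname{dist}(x,\mathbb D_x)^2}dx=e^{sp}\prod_{i\le p}\big(2\nu_i+\sqrt{\pi/s}\big)\le e^{2sp}\prod_{i\le p}2\nu_i .$$

Average over translations of the periodic covering by balls of radius $\sqrt p$. For some translate, at most $\vartheta_p\operatorname{vol}(\mathbb D_x^+)/(\omega_pp^{p/2})$ balls meet $\mathbb D_x$. Do the same for $y$. The products of Voronoi cells, intersected with the box, are $I$-flat, and their number satisfies (11).

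On a piece with centers $(c,c')$, write $F=\ell+|x-c|^2-|y-c'|^2$ with $\ell$ affine. Over this piece, the inequalities

$$\ell+|x-c|^2-p'\ \le\ t\ \le\ \ell-|y-c'|^2+p$$

define a compact convex set. It contains the graph and satisfies $-p'\le t-F\le p$. Attach a different binary vector of minimal length to each of these sets, and let $C$ be the convex hull of their union. This is a relaxation of width at most $I$, with the required number of variables. ∎

## 6 Limitations: ruled graphs

### 6.1 The hypothesis cannot be dropped

Take $F=\ln x_1-\ln x_2$ on $[1,e^L]^2$. This function is constant along rays from the origin, and its range has length $2L$. Constant functions on $\lceil L/\delta\rceil$ wedges therefore bound it with tolerance $2\delta$.

On the other hand, $n_1n_2\sim L^2/(8\delta)$. The gain is thus asymptotically at least $\frac12\log_2(L/8)$, which is unbounded in $L$. So Corollary 5.1(a) fails for this sum when $L$ is large, and $\mathbb D\setminus R$ cannot be replaced by $\mathbb D$ in (9).

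### 6.2 The hypothesis is generic

For each $h>0$, the sums that are affine along some segment of length $h$ form a closed set in the $C^2$ topology. Its complement contains every sum of terms $P_i(x_i)+\eta\cosh x_i$, with $P_i$ polynomial and $\eta>0$. Indeed, the restriction of such a sum to any line is analytic and grows exponentially. These sums are dense, so $R$ is empty for a Baire-generic sum. The same argument applies to nonseparable functions.

An explicit example is $\sum_i\sin x_i$. If it is affine along $x+tv$ with $v\ne0$, then $\sum_iv_i^2\sin(x_i+tv_i)\equiv0$. Isolating one nonzero frequency and setting $t=0$ gives $\sum_{i\in S}\sin x_i=0$ for some nonempty set $S$. This confines $x$ to a null set.

Sums of polynomial terms of mixed curvature can be ruled. Quadratics are covered by Theorem 5.3. For identical polynomial terms with an inflection point, such as the conversion functions tested by Ngueveu (2019), only the one-bit window of Corollary 5.1(b) is proved here.

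## 7 Using $\epsilon$-relative tolerance

Let all terms be the same positive, non-affine $C^2$ function $f$. Bounding each term with relative tolerance $\epsilon$ bounds $F$ with relative tolerance $\epsilon$. Define the gain $G$ as before, with these tolerances, and put

$$W=\int|f''/f|^{1/2},\qquad \varphi(s)=\sqrt s\int|f''|^{1/2}e^{-sf}\quad(s>0).$$

**Proposition 7.1** *Suppose that $\sum_{i\le I}f(x_i)$ is unruled for every $I$, as holds when $f$ is convex or concave. As $\epsilon\to0$ and then $I\to\infty$, both the lower and the upper limit of $G$ tend to*

$$\beta+\log_2\frac{W}{\sqrt{2e}\,\max_s\varphi(s)}. \tag{12}$$

*The second term is positive, and it is unbounded over concave functions $f$.*

**Proof** Theorem 4.4 gives $n_i\sim W/\sqrt{8\epsilon}$. For the sum, take $\tau=F$ and use $F^{-I/2}=\Gamma(I/2)^{-1}\int_0^\infty s^{I/2-1}e^{-sF}ds$. Since $\omega_I\Gamma(I/2)=2\pi^{I/2}/I$,

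$$\frac1{\omega_I}\int_{\mathbb D}\rho=\frac I2\,(2\pi)^{-I/2}\int_0^\infty\varphi(s)^I\,\frac{ds}s .$$

The function $\varphi$ is continuous, tends to zero at $0$ and at $\infty$, and is integrable for $ds/s$. Hence the $I$th root of the last integral tends to $\max\varphi$. Since $\Theta_I^{1/I}\to1$, inequality (9) gives the limit $\log_2\big(\sqrt\pi\,W/(2\max\varphi)\big)$, which equals (12).

We have $\sqrt{2esf}\,e^{-sf}\le1$, with equality only when $sf=\frac12$. As $f$ is not constant on $\{f''\neq0\}$, the second term of (12) is positive.

Finally, take $f=\sqrt x$ on $[\eta,1]$. Then $W=\frac12\ln(1/\eta)$, while $\varphi(s)\le\sqrt s\int_0^\infty y^{-1/2}e^{-sy}dy=\sqrt\pi$. ∎

Magnanti and Stratila (2012) showed that a factor $\ln(1/\eta)$ in the number of segments is unavoidable for one square root. Term-by-term bounding pays this factor $I$ times. The proof above shows that the optimal joint count per term stays bounded as $\eta\to0$, once the factor $\epsilon^{-1/2}$ is removed.

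## 8 Conclusion

Symmetrizing along the subspaces on which a quadratic form vanishes yields an isodiametric inequality for every signature. For unruled $C^2$ functions and vanishing tolerance, it determines the minimum number of linear pieces within a factor polynomial in the dimension, and exactly to first order in the plane. For long unruled sums with absolute tolerance, term-by-term bounding loses about $1.047$ bits per term. For two-sided relaxations of separable quadratics with small tolerance, general integer variables and convex constraints cannot save more.

These results count pieces and integer variables. They do not bound the number of constraints or the solution time, and in a one-sided relaxation convex terms need no integer variables at all. Three questions remain open: the exact largest piece for unbalanced indefinite signatures, the existence of the limit in (9) for $d\ge3$, and the correct formula on ruled regions.
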